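\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}

\title{Matched Rewards Sum to Zero: A Short Proof That\\
Generalized Reward Matching Preserves Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intrinsic rewards help an agent explore, but they can change which policies are
optimal. Generalized Reward Matching (GRM), due to Forbes, Villalobos-Arias,
Wang, Jhala and Roberts, prevents this by taking each intrinsic reward back later
in the episode. Their main theorem says that every valid GRM reward is
potential-based and preserves the set of optimal policies. We prove this theorem
in full with one interchange of finite sums and no auxiliary result. A GRM reward
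has discounted total zero on every episode, so what remains to be paid is minus
what has already been paid, and no later action can change that. The same
identity shows that the published converse, which writes every suitable
potential-based reward as a GRM reward, is false as an equality of rewards. We
determine exactly when that equality holds, and we prove the converse in general
as an equality of value functions, up to an unavoidable offset at the first step.
\end{abstract}

\section{Introduction}

When an environment rarely gives feedback, a reinforcement learning agent is
often paid an intrinsic motivation (IM) bonus as well. The agent may then come to
prefer the bonus to the task. Potential-based reward shaping (PBRS) rules this
out for bonuses of a special form \citep{ng}, but IM bonuses seldom have that
form, and they may depend on the whole history of training.

\citet{grm} address this with GRM, a family of corrections that can be applied to
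any bonus that does not depend on future actions. Their main result, Theorem~5.1,
is that the corrected reward is potential-based and leaves the optimal policies
unchanged. Their proof builds a potential from future rewards and future
corrections, rearranges it until only past terms are left, and then applies a
separate optimality criterion. Starting from the past makes these stages
unnecessary. This paper gives:

\begin{enumerate}
\item \textbf{A short, self-contained proof of the GRM theorem}
(Theorem~\ref{thm:main}). It yields the potential, the boundary condition, and
optimality at every time step, for non-Markovian bonuses and episodes of variable
length.

\item \textbf{A correction of the converse.} Theorem~5.2 of \citet{grm} is false
in the term-by-term sense of its proof, so we do not prove it in that sense. We
give a counterexample, an exact description of the GRM rewards
(Theorem~\ref{thm:exact}), and a converse for value functions under the original
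hypothesis (Theorem~\ref{thm:values}).
\end{enumerate}

\section{Related Work}

Our argument draws on two lines of work. One concerns potentials, and the other
concerns rewards that give each episode the same return.

\subsection{Potential-Based Reward Shaping}

\citet{ng} showed that adding $\gamma\Phi(s')-\Phi(s)$ to the reward shifts all
action values at $s$ by the same amount. Our proof also ends with such a shift.
\citet{devlin} let the potential vary with time, and \citet{grzes} handled finite
episodes by making the terminal potential zero. \citet{lidayan} treat IM through
potentials defined on histories.

\citet{pbim} introduced Potential-Based Intrinsic Motivation (PBIM), which
removes the accumulated bonus at the last step. PBIM is designed to cancel the
total bonus, and its analysis ends with a sum over past rewards. \citet{grm}
extended it to the general schedules of GRM. These two papers are the closest to
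ours, and the definitions below and the statement of Theorem~\ref{thm:main} are
due to them. \citet{adops} and the survey of \citet{bahrpeyma} restate the GRM
guarantee with reference to the original. We know of no other proof of it.

\subsection{Rewards With Equal Returns}

\citet{rudder} observe that moving reward between the steps of an episode, while
keeping its return, preserves the policies that are optimal from the start.
For Markovian rewards, \citet{jenner} and \citet{skalse} show that a reward whose
return does not depend on the path comes from a potential. Recovering a potential
by summing along the path is the classical construction for conservative fields.
Our one calculation also has a counterpart in accounting, where the present value
of depreciation and interest charges does not depend on the depreciation schedule
\citep{preinreich,lucke}.

We claim none of these ideas, and we use none of these results as a lemma. Our
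contribution is to show that the zero total gives the whole GRM theorem at once,
and that it also settles the converse.

\section{Defining Optimality for Rewards of Arbitrary Variables}\label{sec:setting}

An episode of an environment $M$ has actions $a_t$ and rewards $R_t$ for
$0\le t<N$. Its length $N\ge1$ is finite and may depend on the trajectory. The
discount factor is $\gamma\in(0,1]$. We write $M+H$ for the same environment with
rewards $R_t+H_t$.

Let $\omega$ collect everything besides the actions that can influence the
episode, including earlier training, the initial state, and the noise in
transitions, observations and rewards. Call a quantity \emph{settled before step
$t$} if it is a function of $\omega$ and $a_0,\dots,a_{t-1}$ alone. Examples are
the history $h_t$ of observations and actions on which the agent bases $a_t$, and
the event $N=t$. A sequence $X_t$ is \emph{future-agnostic} if each $X_t$ is
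settled before step $t+1$. This is Assumption~1 of \citet{grm}.

The expectation $\E^\pi[\,\cdot\mid h_t]$ keeps the past actions, gives $\omega$
its conditional law given $h_t$, and lets the policy $\pi$ choose the remaining
actions. Conditioning also on $a_t$ prescribes the first of these. The
expectation of a quantity $X$ settled before step $t$ therefore involves neither
$\pi$ nor $a_t$, and we write it as $\E[X\mid h_t]$. As usual, expectations are
assumed finite. The value function is
\begin{equation}
V^\pi_M(h_t)=\E^\pi\Bigl[\,\sum_{j=t}^{N-1}\gamma^{j-t}R_j \Bigm| h_t\Bigr],
\end{equation}
and $Q^\pi_M(h_t,a_t)$ is the same expectation with $a_t$ prescribed. We say that
$H$ \emph{preserves optimality} if $V^\pi_M(h_t)$ and $V^\pi_{M+H}(h_t)$ have the
same maximizers $\pi$, at every history and within any class of policies.

Following \citet{grm}, $H$ is \emph{potential-based} if
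$H_t=\gamma\Phi_{t+1}-\Phi_t$, where $\Phi_0,\dots,\Phi_N$ may depend on any
variables. The potential meets the \emph{boundary condition} if
\begin{equation}\label{eq:boundary}
\E^\pi\bigl[\gamma^{N-t}\Phi_N-\Phi_t \bigm| h_t,a_t\bigr]=\Phi'_t
\qquad(0\le t<N),
\end{equation}
where $\Phi'_t$ is a function of $h_t$ alone.\footnote{The original wording asks
that $\Phi'_t$ not depend on $a_t$, and does not mention dependence on $\pi$.
Theorem~\ref{thm:main} establishes the stronger reading used here. If $\Phi'_t$
is allowed to vary with $\pi$, the proof of Theorem~\ref{thm:values} gives
Equation~\eqref{eq:values} for each $\pi$ separately, with $G$ depending on
$\pi$.}

\section{Generalized Reward Matching: One Identity and Its Consequences}

We recall the definition of GRM, prove the main theorem, and then turn to the
converse.

\subsection{Recalling the Matching Function}

Let $F_t$ be a bonus. For $0\le i\le t<N$, a \emph{matching function} specifies
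the fraction $m_{t,i}\in[0,1]$ of $F_i$ that is taken back at step $t$. Nothing
is taken back before it is paid. The GRM reward is
\begin{equation}\label{eq:grm}
G_t=F_t-\sum_{i=0}^{t}\gamma^{i-t}F_i\,m_{t,i}.
\end{equation}
It is \emph{valid} if $F$ is future-agnostic and every bonus is taken back in
full:
\begin{equation}\label{eq:full}
\sum_{t=i}^{N-1}m_{t,i}=1\qquad(0\le i<N).
\end{equation}

In \citet{grm}, $m_{t,i}$ is a function of its two time indices and, in the
examples, of whether step $t$ is the last. We allow any $m_{t,i}$ that is settled
before step $t+1$, which includes these cases. By Equation~\eqref{eq:grm}, a
valid $G$ is then future-agnostic.

\subsection{GRM Leaves the Optimal Policies Unchanged}

Think of each bonus as a loan that is repaid with interest before the episode
ends. The natural potential is the outstanding balance, which is the net amount
received so far.

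\begin{theorem}[{\citealp[Theorem~5.1]{grm}}]\label{thm:main}
Every valid GRM reward $G$ is potential-based, with a potential that meets the
boundary condition, and $G$ preserves optimality.
\end{theorem}

\begin{proof}
Multiply Equation~\eqref{eq:grm} by $\gamma^t$, sum over the episode, and collect
the coefficient of each $F_i$. By Equation~\eqref{eq:full},
\begin{equation}\label{eq:zero}
\sum_{t=0}^{N-1}\gamma^tG_t
=\sum_{i=0}^{N-1}\gamma^iF_i\Bigl(1-\sum_{t=i}^{N-1}m_{t,i}\Bigr)=0.
\end{equation}
For $0\le t\le N$, split the left-hand sum at $t$ and divide by $\gamma^t$:
\begin{equation}\label{eq:split}
\Phi_t:=\sum_{j=0}^{t-1}\gamma^{j-t}G_j=-\sum_{j=t}^{N-1}\gamma^{j-t}G_j .
\end{equation}
The first sum shows that $\gamma\Phi_{t+1}-\Phi_t=G_t$ and that $\Phi_t$ is
settled before step $t$. The second shows that $\Phi_N=0$, so
Equation~\eqref{eq:boundary} holds with $\Phi'_t=-\E[\Phi_t\mid h_t]$. Taking
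expectations in Equation~\eqref{eq:split} gives
\begin{equation}\label{eq:shift}
V^\pi_{M+G}(h_t)-V^\pi_M(h_t)=Q^\pi_{M+G}(h_t,a_t)-Q^\pi_M(h_t,a_t)=\Phi'_t .
\end{equation}
This shift is the same for all policies and all actions, so it changes no
maximizer.
\end{proof}

PBIM is the case in which $m_{t,i}=1$ for $t=N-1$ and $m_{t,i}=0$ otherwise. Its
normalized form first subtracts from $F_t$ a mean computed from past data, which
keeps the bonus future-agnostic. We thus recover Theorem~2 of \citet{grm} and its
normalized variant.

\begin{corollary}
PBIM preserves optimality, with or without normalization.
\end{corollary}

Equation~\eqref{eq:zero} used no assumption about what $F$ and $m$ depend on.
Part of the conclusion therefore extends to bonuses that the original theorem
excludes.

\begin{corollary}\label{cor:start}
Suppose Equation~\eqref{eq:full} holds, but let $F$ and $m$ depend on future
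actions. Then every episode has the same discounted return in $M$ and in $M+G$.
In particular, the same policies are optimal from the start of the episode.
\end{corollary}

At later steps, the requirement that $m$ not look ahead cannot be dropped, and
the last step of the original proof uses it too. For example, let $\gamma=1$,
$R=0$ and $F=(1,0,\dots)$, let $a_1$ decide whether $N=2$ or $N=3$, and put
$m_{t,i}=1/(N-i)$. The shaped return from step~1 is $-1/2$ in the first case and
$-2/3$ in the second, although the two choices are tied in $M$.

\subsection{The Converse Holds for Values but Not for Rewards}

Theorem~5.2 of \citet{grm} takes a potential-based reward $H$ that meets the
boundary condition and seeks a valid GRM reward equal to it at every step.
Equation~\eqref{eq:zero} shows that there need not be one. Take $\Phi_0=-1$ and
$\Phi_t=0$ for $t\ge1$. The boundary condition holds, but $H=(1,0,\dots,0)$ has
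discounted total $1$. The original argument divides by $1-m_{t,t}$ at every step,
whereas Equation~\eqref{eq:full} forces $m_{N-1,N-1}=1$.

For future-agnostic rewards, a nonzero total is the only obstruction.

\begin{theorem}[Exact Description of GRM]\label{thm:exact}
A reward $H$ equals a valid GRM reward if and only if it is future-agnostic and
$\sum_{t=0}^{N-1}\gamma^tH_t=0$ on every episode.
\end{theorem}

\begin{proof}
Valid GRM rewards have both properties, by Equations~\eqref{eq:grm}
and~\eqref{eq:zero}. Conversely, apply the PBIM matching function to $F=H$. It
alters only the last step, where it subtracts
$\gamma^{1-N}\sum_{i=0}^{N-1}\gamma^iH_i=0$. Hence $G=H$.
\end{proof}

A potential-based reward telescopes:
\begin{equation}\label{eq:telescope}
\sum_{j=t}^{N-1}\gamma^{j-t}(\gamma\Phi_{j+1}-\Phi_j)=\gamma^{N-t}\Phi_N-\Phi_t .
\end{equation}
Setting $t=0$ tells us exactly when the term-by-term converse is true.

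\begin{corollary}
A reward with potential $\Phi$ equals a valid GRM reward if and only if the
reward is future-agnostic and $\gamma^N\Phi_N=\Phi_0$ on every episode.
\end{corollary}

Allowing a constant offset would not rescue the general claim, because the
boundary condition constrains only expectations. For instance, it is met when
$\Phi_N$ is a fair $\pm1$ coin, tossed after the last action, and all other
potentials are zero. We therefore compare value functions.

\begin{theorem}[Converse for Value Functions]\label{thm:values}
Let $H$ have a potential that meets the boundary condition. Then $H$ preserves
optimality, and there is a valid GRM reward $G$ such that, for every policy
$\pi$,
\begin{equation}\label{eq:values}
Q^\pi_{M+H}(h_t,a_t)-Q^\pi_{M+G}(h_t,a_t)=
\begin{cases}\Phi'_0&\text{if }t=0,\\ 0&\text{if }t\ge1.\end{cases}
\end{equation}
The same holds for $V$. No valid GRM reward gives a different offset at $t=0$.
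\end{theorem}

\begin{proof}
By Equations~\eqref{eq:telescope} and~\eqref{eq:boundary}, adding $H$ shifts all
values at $h_t$ by $\Phi'_t$, so $H$ preserves optimality.\footnote{This first
assertion, with this argument, is Theorem~1 of \citet{grm}. It was not needed for
our Theorem~\ref{thm:main}.} Put $\Psi_0=\Psi_N=0$ and $\Psi_t=-\Phi'_t$ for
$0<t<N$, and let $G_t=\gamma\Psi_{t+1}-\Psi_t$. Since $h_t$, $h_{t+1}$ and the
event $N=t+1$ are settled before step $t+1$, the reward $G$ is future-agnostic.

By Equation~\eqref{eq:telescope}, the discounted sum of $G$ from step $t$ onward
is $-\Psi_t$. For $t=0$ this is zero, so $G$ is a valid GRM reward by
Theorem~\ref{thm:exact}. For $0<t<N$ it is $\Phi'_t$. Subtracting the two shifts
gives Equation~\eqref{eq:values}. Finally, by Equation~\eqref{eq:zero}, every
valid GRM reward leaves the values at $t=0$ unchanged, so the offset there is
forced.
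\end{proof}

\section{Comparing the Two Proofs}

The potential in Equation~\eqref{eq:split} is the same function as that of
\citet{grm} with their free constant set to zero, since both generate $G$ and
vanish at $N$. What changes is the work needed to find it and check it, as
Table~\ref{tab:compare} shows. The original proof carries the matching function
through a calculation at a general time $t$, where it must track bonuses that are
partly repaid. We do the calculation only over the whole episode, where every
bonus is fully repaid. After that, neither $F$ nor $m$ appears again.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.40\textwidth}p{0.28\textwidth}}
\toprule
Task & \citet{grm} & Theorem~\ref{thm:main} here\\
\midrule
Define the potential &
Two cases, with a double sum and the future intrinsic return &
A partial sum of $G$\\[3pt]
Recover $G_t$ &
Subtract two double sums and use the recursion for returns &
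Immediate from the definition\\[3pt]
Remove the future &
Extend a range, exchange sums, split the inner sum, apply full matching, expand
the return, shorten a range &
Exchange sums, apply full matching, split at $t$\\[3pt]
Deduce optimality &
Apply their Theorem~1, which has its own telescoping proof &
Take expectations in Equation~\eqref{eq:split}\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs of the GRM theorem.}
\label{tab:compare}
\end{table}

One could instead combine Equation~\eqref{eq:zero} with the return-equivalence
principle of \citet{rudder}. That gives Corollary~\ref{cor:start}. The potential,
the boundary condition and the statement at every history come from the one
further line, Equation~\eqref{eq:split}.

\section{Conclusion}

The valid GRM rewards are exactly the future-agnostic rewards whose discounted
total is zero on every episode. Splitting that total at the current step produces
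a potential and shows that no remaining decision can affect the shaping return,
which proves the main theorem of \citet{grm}. GRM does not contain every
potential-based reward that meets the boundary condition, but it reproduces the
values of every such reward after the first step.

\end{document}
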